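# A short proof of the product form of minimum information bivariate copulas

Claude

*Autonomous unpublished manuscript*

**Abstract** Among the copulas giving prescribed expectations to finitely many continuous functions, the minimum information copula is the one closest to independence. Bedford and Wilson (2014) state that it is unique and that its density is an exponential kernel multiplied by one continuous function of each variable. We give a short, self-contained proof, assuming that some copula density satisfying the constraints is positive almost everywhere. This assumption is missing from the original statement, but it is necessary for the conclusion and cannot be dropped. The product form follows from comparing the minimizer with a single other copula. Under the same assumption we recover the convergence of the discrete approximations, when these are feasible, and the formula for the constraint expectations.

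**Keywords** Bivariate copulas · Information · Product form · Recombination

## 1 Introduction

In uncertainty modelling, data or expert judgement often determine only a few features of the dependence between two quantities. Suppose that these are the expectations $\alpha_1,\dots,\alpha_m$ of continuous functions $h_1,\dots,h_m$ on the unit square. Many copulas may have these expectations, and it is natural to select the one with least information relative to independence. The main result of Bedford and Wilson (2014, Theorems 3 and 4), extending Bedford and Meeuwissen (1997), is that this copula exists, is unique, and has density

$$f(x,y)=d^{(1)}(x)\,d^{(2)}(y)\,K(x,y),\qquad K=\exp\{\lambda_1h_1+\dots+\lambda_mh_m\},\tag{1}$$

with $d^{(1)}$ and $d^{(2)}$ continuous.

We prove this whenever some copula density satisfying the constraints is positive almost everywhere. Every copula density of the form (1) is positive almost everywhere, so our proof covers every case in which the conclusion is true. The assumptions printed in the original paper do not by themselves suffice, as Sect. 5.1 shows.

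The difficulty lies in producing $d^{(1)}$ and $d^{(2)}$. Bedford and Wilson use the duality theory of Borwein et al. (1994), which expresses $\log f$ as a limit of sums, and then need the space of such sums to be closed. Alternatively, one can fix $K$ and appeal to a scaling theorem, such as that of Hobby and Pyke (1965). Scaling theorems have been proved using Hilbert's projective metric (Nussbaum 1989), global inversion (Carlier and Laborde 2020), a monotonicity principle for weak transport (Backhoff-Veraguas and Pammer 2022), and a priori estimates and compactness for a dual problem (Di Marino and Gerolin 2020; Brannan and Gerolin 2027). Several of these allow more general kernels than ours; see also Nutz (2022). The minimum information dependence models of Sei and Yano (2024) again rest on Borwein et al. (1994).

We replace this step by one inequality. Scale the kernel so that its infimum is one, remove the mass $f/K$ from the minimizer, and put it back with its two coordinates made independent. The result is again a copula, and its information relative to $K$ is strictly smaller unless $f/K$ was already a product. The two factors are thus the marginals of $f/K$, up to a constant. The argument needs no iteration, no compactness or closedness theorem for function spaces, and no derivative of the information. In particular, the positivity of the minimizer does not have to be proved first.

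The other ingredients are known. Existence follows the argument of Csiszár (1975), the multipliers come from finite-dimensional convexity, and the last step to continuity is that of Nussbaum (1989), also used by Bedford and Wilson. Replacing a distribution by the product of its marginals is the recombination operation of population genetics. Its Boltzmann-type entropy inequality (see Caputo and Sinclair 2018) suggested our comparison. Altschuler et al. (2017) use a similar rank-one term to repair marginals. We have not found the comparison itself in the literature.

Section 2 fixes notation, and Sect. 3 contains the whole proof of the main result. Sections 4 and 5 derive the other two results of Bedford and Wilson, on discretization and on the constraint expectations. Section 6 concludes.

## 2 Copulas, information and recombination

### 2.1 Copulas

An integral with no differential is taken over $[0,1]^2$ with respect to Lebesgue measure. Relations between measurable functions are understood almost everywhere (a.e.). The marginals of an integrable function $u$ are

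$$u_X(x)=\int_0^1u(x,y)\,dy,\qquad u_Y(y)=\int_0^1u(x,y)\,dx.$$

A *copula density* is a function $g\ge0$ with $g_X=g_Y=1$.

A function of the form $a(x)+b(y)$ is called *additive*. If $a$ and $b$ are bounded, then $\int u\,(a+b)$ depends only on the marginals of $u$. We write $\Pi u=u_X+u_Y-\int u$. This function is additive and has the same marginals as $u$.

### 2.2 Relative information

Let $\phi(t)=t\log t$, with $\phi(0)=0$, and put

$$I(g)=\int\phi(g),\qquad I(u;v)=\int u\log\frac uv .$$

If $u\ge0$ and $v>0$ have the same finite integral, Gibbs' inequality says that $I(u;v)\ge0$, with equality only when $u=v$. Let $\mathcal C$ be the convex set of copula densities with $I(g)<\infty$.

### 2.3 Recombination

For integrable $F\ge0$ define

$$F^\times(x,y)=\frac{F_X(x)F_Y(y)}{\int F},$$

with $0^\times=0$. This has the same marginals as $F$. Hence, if $g$ is a copula density and $0\le F\le g$, then

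$$g-F+F^\times\quad\text{is a copula density.}\tag{2}$$

Here $F^\times$ is bounded, because $F_X,F_Y\le1$. The density (2) therefore belongs to $\mathcal C$ whenever $g$ does.

## 3 The continuous optimization problem

Write $h=(h_1,\dots,h_m)$ and $\alpha=(\alpha_1,\dots,\alpha_m)$. Until Theorem 2, $h$ need only be bounded and measurable. A copula density $g$ is *feasible* if $\int gh=\alpha$.

The *measurable problem* is to minimize $I(g)$ over feasible $g$. The *continuous problem* is the same, with $g$ required to be continuous and to satisfy the marginal constraints everywhere. The attainable expectations form the convex set

$$M=\Big\{\int gh:\ g\in\mathcal C\Big\}\subset\mathbb R^m .$$

Let $\operatorname{ri}M$ be its interior relative to its affine hull. We use two textbook facts about a nonempty convex set $M\subset\mathbb R^m$ (Rockafellar 1970, Theorems 11.3 and 23.4).

- If $\alpha\notin\operatorname{ri}M$, there is $\mu\in\mathbb R^m$ such that $\mu\cdot\beta\le\mu\cdot\alpha$ for all $\beta\in M$, with strict inequality for some $\beta\in M$.
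- If $\alpha\in\operatorname{ri}M$ and $V:M\to\mathbb R$ is convex, there is $\lambda\in\mathbb R^m$ such that $V(\beta)\ge V(\alpha)+\lambda\cdot(\beta-\alpha)$ for all $\beta\in M$.

We begin with existence and uniqueness, following Csiszár (1975).

**Proposition 1** *If $\alpha\in M$, the measurable problem has a unique solution $f$.*

*Proof* For $s,t\ge0$ we have $\phi''\ge1/(s+t)$ between $s$ and $t$. This and the Cauchy–Schwarz inequality give, for $g,g'\in\mathcal C$,

$$\frac{I(g)+I(g')}2-I\Big(\frac{g+g'}2\Big)\ \ge\ \int\frac{(g-g')^2}{8(g+g')}\ \ge\ \frac{\|g-g'\|_1^2}{16}.$$

The feasible set is convex, so there is at most one minimizer and every minimizing sequence is Cauchy in $L_1$. Its limit is feasible. Since $\phi\ge-1/e$, Fatou's lemma along an a.e. convergent subsequence shows that the limit is a minimizer. □

Next we translate the positivity assumption into a statement about $M$.

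**Lemma 1** *If some feasible density $g_0$ is positive a.e., then $\alpha\in\operatorname{ri}M$.*

*Proof* Suppose not. Then there is a function $c=\mu\cdot h$ such that $\int gc\le\int g_0c$ for all $g\in\mathcal C$, with strict inequality for some $g$. The weak inequality extends to every copula density $g$, since (2) with $F=(g-n)^+$ gives bounded copula densities converging to $g$ in $L_1$.

Applying it to $g_0-F+F^\times$ gives $\int F^\times c\le\int Fc$ whenever $0\le F\le g_0$. By homogeneity, the same holds whenever $0\le F\le ng_0$.

The function $r=c-\Pi c$ is bounded and has zero marginals, so $w=1-\varepsilon r$ is a copula density for small $\varepsilon>0$. Take $F=\min(w,ng_0)$ and let $n\to\infty$. As $g_0>0$, we have $F\to w$ and $F^\times\to1$ boundedly. Therefore

$$\int c\ \le\ \int wc\ =\ \int c-\varepsilon\int r^2 .$$

Thus $r=0$ and $c$ is additive. But then $\int gc$ is the same for all copula densities, contradicting the strict inequality. □

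We can now obtain the form of the solution.

**Theorem 1** *Let $h$ be bounded and measurable, and let $\alpha\in\operatorname{ri}M$. Then the unique solution $f$ of the measurable problem has the form (1), with $d^{(1)}$ and $d^{(2)}$ measurable and bounded between positive constants.*

*Proof* The function $V(\beta)=\inf\{I(g):g\in\mathcal C,\ \int gh=\beta\}$ is finite and convex on $M$, and $V(\alpha)=I(f)$. So there is $\lambda$ with

$$I(g)\ge I(f)+\lambda\cdot\Big(\int gh-\alpha\Big)\qquad\text{for all }g\in\mathcal C.\tag{3}$$

Put $K=e^{\lambda\cdot h}$, $\kappa=\inf K$ and $L=K/\kappa$, so that $1\le L\le B$, where $B=\sup L<\infty$. By (3), $f$ minimizes over $\mathcal C$ the functional

$$J(g)=\int L\,\phi(g/L)=I(g)-\lambda\cdot\int gh+\log\kappa .$$

Let $F=f/L$. Since $f/B\le F\le f$, the quantities $F_X$, $F_Y$ and $\int F$ all lie in $[1/B,1]$. Hence $\log F^\times$ is bounded and additive, and so $\int\phi(F^\times)=\int F\log F^\times$.

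Now compare $f$ with $g=f-F+F^\times$, which lies in $\mathcal C$ by (2). At each point,

$$\frac gL=\Big(1-\frac1L\Big)F+\frac1L\,F^\times$$

is a convex combination of $F$ and $F^\times$. The convexity of $\phi$ gives

$$J(g)\ \le\ \int(L-1)\,\phi(F)+\int\phi(F^\times)\ =\ J(f)-I(F;F^\times).\tag{4}$$

As $f$ minimizes $J$, Gibbs' inequality forces $F=F^\times$. This is (1), with

$$d^{(1)}=F_X,\qquad d^{(2)}=\frac{F_Y}{\kappa\int F}.\tag{5}$$

□

It remains to choose continuous versions of the factors.

**Theorem 2** *Let $h$ be continuous, and suppose that some feasible density is positive a.e. Then the measurable and continuous problems have the same unique solution. It has the form (1), with $d^{(1)}$ and $d^{(2)}$ continuous and strictly positive.*

*Proof* By Lemma 1, Theorem 1 applies. The constraint $f_X=1$ reads

$$\frac1{d^{(1)}(x)}=\int_0^1d^{(2)}(y)K(x,y)\,dy\quad\text{for a.e. }x.\tag{6}$$

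The right side is continuous and positive, so $d^{(1)}$ becomes continuous and positive after a change on a null set. The same holds for $d^{(2)}$. Then $f$ and its marginals are continuous, and the marginal constraints hold everywhere. Thus $f$ also solves the continuous problem, and uniqueness follows from Proposition 1. □

Conversely, suppose that a feasible density has the form (1), with any real-valued measurable factors. Neither factor can vanish on a set of positive measure, since the marginals equal one. So the density is positive a.e., and the assumption of Theorem 2 is necessary as well as sufficient for (1). No linear independence of the $h_l$ is required.

## 4 Approximation using discrete densities

Divide $[0,1]$ into $n$ equal intervals, and choose points $x_i$ and $y_i$ in the $i$th. The *discrete problem* is to maximize $-\sum p_{ij}\log p_{ij}$ over nonnegative arrays whose row and column sums are $1/n$ and which satisfy $\sum p_{ij}h(x_i,y_j)=\alpha$. Kojadinovic and Martini (2025) study the numerical solution of such problems.

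Let $h^{(n)}$ be the step function equal to $h(x_i,y_j)$ on cell $(i,j)$. Averaging a copula density over the cells preserves its marginals and the expectation of $h^{(n)}$, and by Jensen's inequality does not increase $I$. The discrete problem is therefore the measurable problem for $h^{(n)}$, whose solution $f_n$ equals $n^2p_{ij}$ on cell $(i,j)$.

Let $N$ be the set of $n$ for which the discrete problem is feasible. This set can be empty, as it is for $h=x^2$ and $\alpha=1/3$ when the $x_i$ are midpoints. The condition below which excludes this is the independence condition of Sei and Yano (2024).

**Theorem 3** *Make the assumptions of Theorem 2. For all large $n\in N$, the discrete solution has the form*

$$p_{ij}=n^{-2}d_n^{(1)}(x_i)\,d_n^{(2)}(y_j)\exp\{\lambda_n\cdot h(x_i,y_j)\},$$

*and $f_n\to f$ uniformly as $n\to\infty$ in $N$. If $\mu\cdot h$ is additive only for $\mu=0$, then $N$ contains all large $n$.*

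*Proof* If $\mu\cdot h$ is additive, so is $\mu\cdot h^{(n)}$, and the expectation of each is fixed by the marginals. In every feasible problem, a constraint with $\mu_l\ne0$ is then implied by the others and can be deleted. If no constraints remain, $f_n=f=1$. We may therefore assume that $\mu\cdot h$ is additive only for $\mu=0$.

Then $M$ lies in no hyperplane, as we see by comparing the densities $1$ and $1-\varepsilon r$ from the proof of Lemma 1. So $\alpha$ is an interior point of $M$, and there are $g_1,\dots,g_k\in\mathcal C$ and $\delta>0$ with

$$\max_s\ \mu\cdot\Big(\int g_sh-\alpha\Big)\ge2\delta|\mu|\qquad\text{for all }\mu\in\mathbb R^m .$$

Let $\varepsilon_n=\sup|h^{(n)}-h|$, which tends to zero. Once $\varepsilon_n\le\delta$, the same inequality holds with $h^{(n)}$ and $\delta$ in place of $h$ and $2\delta$. Hence $\alpha$ is interior to the convex hull of the vectors $\int g_sh^{(n)}$. Thus $n\in N$, and Theorem 1 gives the stated form, the factors (5) being step functions.

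By (3), $\delta|\lambda_n|\le\max_sI(g_s)$. By (5), the factors therefore lie between positive constants independent of $n$. Equation (6) now gives, uniformly in $x$,

$$\frac1{d_n^{(1)}(x)}=\int_0^1d_n^{(2)}(y)\,e^{\lambda_n\cdot h(x,y)}\,dy+O(\varepsilon_n).$$

These integrals are bounded and equicontinuous in $x$, and the same argument applies to $d_n^{(2)}$. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which $f_n$ converges uniformly to a feasible density $f_*$ of the form (1), with continuous positive factors.

The constraints fix the expectation of $\log f_*$, so $I(f;f_*)=I(f)-I(f_*)\le0$. Hence $f_*=f$, and the whole sequence converges. □

## 5 The expectations of the constraint functions

Bedford and Wilson (2014, Theorem 7) recover the expectations by differentiating $\log\{d^{(1)}d^{(2)}\}$ with respect to the multipliers. The formula is immediate once the derivative is known to exist. We establish this with the implicit function theorem, as Carlier and Laborde (2020) do for dependence on the marginals.

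**Theorem 4** *Make the assumptions of Theorem 2, and let $\lambda^0$ be a multiplier vector for $f$. For each $\lambda$ near $\lambda^0$ there is exactly one continuous additive function $w_\lambda=\log\{d^{(1)}_\lambda d^{(2)}_\lambda\}$ such that $f_\lambda=\exp(w_\lambda+\lambda\cdot h)$ is a copula density. The map $\lambda\mapsto w_\lambda$ is continuously differentiable in the supremum norm, and*

$$\int f_\lambda h_l=-\int\frac{\partial w_\lambda}{\partial\lambda_l},\qquad l=1,\dots,m.$$

*Proof* Two such densities $g,g'$ for the same $\lambda$ satisfy $\int(g-g')\log(g/g')=0$, so they coincide.

The continuous additive functions form a Banach space $\mathcal A$, and the marginal constraints are equivalent to the equation $\Pi\exp(w+\lambda\cdot h)=1$ in $\mathcal A$. At the solution $f$, the derivative of the left side with respect to $w$ is $u\mapsto\Pi(fu)$. Write $u=s+a(x)+b(y)$, where $s$ is constant and $a,b$ have mean zero, and put $\eta=\min f>0$. Then

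$$\Pi(fu)=u+\int_0^1(f(x,y)-\eta)\,b(y)\,dy+\int_0^1(f(x,y)-\eta)\,a(x)\,dx .$$

The two integrals have mean zero, and are bounded by $(1-\eta)\|b\|_\infty$ and $(1-\eta)\|a\|_\infty$ respectively. In the equivalent norm $\max(|s|,\|a\|_\infty,\|b\|_\infty)$, the derivative is thus the identity plus a strict contraction, and so is invertible. The implicit function theorem gives $w_\lambda$ and its differentiability.

Differentiating $\int f_\lambda=1$ gives $\int f_\lambda(\partial w_\lambda/\partial\lambda_l+h_l)=0$. As $\partial w_\lambda/\partial\lambda_l$ is additive, its integral against $f_\lambda$ equals its integral against $1$. □

### 5.1 Example

Not every feasible vector of expectations arises from a density of the form (1). Let $k(x,y)=\cos2\pi(x-y)$, with positive and negative parts $k^+$ and $k^-$, and take

$$m=1,\qquad h=k^++x-\tfrac12,\qquad\alpha=0 .$$

The continuous copula density $\pi k^-$ is feasible. Also $h(0,0)=\frac12$ and $h(0,\frac12)=-\frac12$, so $h$ is nonconstant and $\alpha$ is interior to the convex hull of its range. The standing assumptions of Bedford and Wilson (2014, Sect. 3) are therefore met.

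However, $\int gh=\int gk^+$ for every copula density $g$. Every feasible density thus vanishes on the set $\{k>0\}$, which has area $\frac12$, and none has the form (1).

By Jensen's inequality, the measurable solution is $2\cdot\mathbf 1_{\{k<0\}}$, with information $\log2$. The continuous feasible densities proportional to $\min(nk^-,1)$ approach this value. By uniqueness no continuous density attains it, so the continuous problem has no solution at all.

## 6 Conclusions

For continuous constraint functions, the minimum information copula has the form (1) exactly when some feasible density is positive almost everywhere. Once the multipliers have been chosen, the product form follows from the single comparison (4), which also identifies the factors. If $\alpha$ lies in $M$ but not in its relative interior, Proposition 1 still gives a unique minimizer, but Lemma 1 shows that it vanishes on a set of positive area. We have not described its structure in that case.

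## References

Altschuler, J., Weed, J., Rigollet, P. (2017). Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. *Advances in Neural Information Processing Systems*, *30*.

Backhoff-Veraguas, J., Pammer, G. (2022). Applications of weak transport theory. *Bernoulli*, *28*, 370–394.

Bedford, T., Meeuwissen, A. M. H. (1997). Minimally informative distributions with given rank correlation for use in uncertainty analysis. *Journal of Statistical Computation and Simulation*, *57*, 143–174.

Bedford, T., Wilson, K. J. (2014). On the construction of minimum information bivariate copula families. *Annals of the Institute of Statistical Mathematics*, *66*, 703–723.

Borwein, J., Lewis, A., Nussbaum, R. (1994). Entropy minimization, DAD problems, and doubly stochastic kernels. *Journal of Functional Analysis*, *123*, 264–307.

Brannan, Z., Gerolin, A. (2027). Entropy optimal transport with integrable costs: duality and convergence of the Sinkhorn algorithm. arXiv:2612.50181.

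Caputo, P., Sinclair, A. (2018). Entropy production in nonlinear recombination models. *Bernoulli*, *24*, 3246–3282.

Carlier, G., Laborde, M. (2020). A differential approach to the multi-marginal Schrödinger system. *SIAM Journal on Mathematical Analysis*, *52*, 709–717.

Csiszár, I. (1975). I-divergence geometry of probability distributions and minimization problems. *The Annals of Probability*, *3*, 146–158.

Di Marino, S., Gerolin, A. (2020). An optimal transport approach for the Schrödinger bridge problem and convergence of Sinkhorn algorithm. *Journal of Scientific Computing*, *85*, 27.

Hobby, C., Pyke, R. (1965). Doubly stochastic operators obtained from positive operators. *Pacific Journal of Mathematics*, *15*, 153–157.

Kojadinovic, I., Martini, T. (2025). An iterated I-projection procedure for solving the generalized minimum information checkerboard copula problem. arXiv:2509.02829.

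Nussbaum, R. D. (1989). *Iterated nonlinear maps and Hilbert's projective metric, II*. Providence: American Mathematical Society.

Nutz, M. (2022). *Introduction to entropic optimal transport*. Lecture notes, Columbia University.

Rockafellar, R. T. (1970). *Convex analysis*. Princeton: Princeton University Press.

Sei, T., Yano, K. (2024). Minimum information dependence modeling. *Bernoulli*, *30*, 2623–2643.
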